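# A HAMILTON–JACOBI THEORY FOR CONSTRAINED AND IMPULSIVE FULLY CONVEX CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Hamilton–Jacobi equation of an autonomous Bolza problem with a jointly convex Lagrangian, state constraints and no coercivity. The Hamiltonian may take both values $\pm\infty$. We assume that the problem and its dual have strictly feasible arcs, and that the initial cost is, for instance, continuous and superlinear; it need not be convex. We prove that the two value functions of the impulsive problem are the greatest and the least lower semicontinuous solutions having a suitable affine minorant. If the initial cost is compatible with the constraints, then on the state constraint set the solution is unique and stable under epi-convergence of the Lagrangian. For primal and dual feasible problems whose constraint sets have interior, strict feasibility is also necessary for uniqueness.

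## 1. INTRODUCTION

We consider control problems whose Lagrangian $L(x,v)$ is convex in the state and the velocity together. The Hamiltonian equals $-\infty$ where a state constraint is violated, and a lack of coercivity makes it equal to $+\infty$ for some costates. We ask in which sense the equation
$$\partial_t u+H(x,\nabla u)=0$$
still determines the value function.

For finite Hamiltonians with growth conditions, Rockafellar and Wolenski (2000) showed that the value function solves this equation, and Galbraith (2000) proved uniqueness. Hermosilla and Wolenski (2017) set the goal of extending that theory to state constraints and impulses. Building on Rockafellar (1976), they established duality for Linear Quadratic (LQ) problems and were led to two different extended value functions. Hermosilla and Wolenski (2019) obtained a method of characteristics for general fully convex problems. To our knowledge, no uniqueness theorem is available in this setting.

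The closest uniqueness results require more of the data. The theory of Soner (1986), and its extension to non-coercive problems by Motta and Rampazzo (1999), use regular dynamics and pointing conditions at the boundary. Hermosilla, Vinter and Zidani (2017) use convexity to dispense with the pointing condition for non-impulsive systems.

In this paper we impose one half of the equation where the state is interior to the primal constraint set, and the other half where the gradient is interior to the dual constraint set. Under primal and dual Slater conditions and a condition on the initial cost, the two extended value functions are the extremal solutions. They agree on the constraint set for compatible initial costs (Theorem 2.1). We assume no growth or continuity of $L$ and no pointing condition. We then prove stability (Theorem 2.2) and, for feasible problems whose constraint sets have interior, the necessity of the Slater conditions (Theorem 2.3). Finally, for an arbitrary convex Lagrangian and a continuous superlinear initial cost, we show that a proper value function is described by a reduced equation of the same type, except at finitely many horizons (Theorem 2.4).

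Several of the tools are known. Testing both inequalities with subgradients goes back to Barron and Jensen (1990) and Frankowska (1993). Our treatment of the infinite values follows the semicontinuous envelopes of Ishii (1985). Mixing an arc with a strictly feasible one is used by Rockafellar (1976) and Hermosilla et al. (2017). The smoothed minimum of affine subsolutions, which here replaces all continuity assumptions on $H$, appears in Dupuis and Wang (2007) for another purpose. Theorem 2.4 is in the spirit of the facial reduction of Borwein and Wolkowicz (1981).

Section 2 presents the problems, the equation and the main results. Section 3 studies strictly feasible arcs. The main results are proved in Section 4, and Section 5 discusses what remains open.

### 1.1. Notation and preliminaries

We write $\mathcal F(\mathbb R^k)$ for the set of proper, convex, lower semicontinuous (lsc) functions, $f^*$ for the conjugate of $f$, and $\operatorname{cl}f$ for its lsc envelope. The indicator and support functions of a set $\mathbf Z$ are $\delta_{\mathbf Z}$ and $\sigma_{\mathbf Z}$, and $\mathbf Z_r$ is its closed $r$-neighborhood. We put $(f\,\square\,h)(x)=\inf_a\{f(a)+h(x-a)\}$. A function $f$ is *superlinear* if $f(x)/|x|\to+\infty$ as $|x|\to\infty$. An *arc* is an absolutely continuous function on a compact interval.

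We write $(q,p)\in\partial u(t,x)$ if $u(t,x)$ is finite and
$$u(s,z)\ge u(t,x)+q(s-t)+\langle p,z-x\rangle+o(|s-t|+|z-x|).$$

Convergence in $\mathcal F(\mathbb R^k)$ always means epi-convergence. For the following facts see Rockafellar and Wets (2009, Chapter 4 and Theorem 11.34).

**Lemma 1.1.** *If $f_k\to f$ in $\mathcal F(\mathbb R^m)$, then $f_k^*\to f^*$, the distance to $\operatorname{epi}f_k$ converges to the distance to $\operatorname{epi}f$ uniformly on bounded sets, and $f_k\ge-C(1+|\cdot|)$ for some $C$ and all large $k$.*

## 2. THE PROBLEMS AND THEIR HAMILTON–JACOBI EQUATION

The data are $L\in\mathcal F(\mathbb R^n\times\mathbb R^n)$, an initial cost $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ and a horizon $T\in(0,+\infty]$. The dual Lagrangian and the Hamiltonian are
$$K(y,w)=L^*(w,y),\qquad H(x,y)=\sup_v\{\langle y,v\rangle-L(x,v)\}.$$
The primal and dual state constraints are the convex sets
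$$\mathbf X=\{x\mid \exists v,\ L(x,v)<+\infty\},\qquad \mathbf Y=\{y\mid\exists w,\ K(y,w)<+\infty\}.$$

Let $J(x)=\int L(x,\dot x)\,ds$ and $I(y)=\int K(y,\dot y)\,ds$. A primal arc $x$ is *feasible* if $J(x)<+\infty$; it then takes values in $\overline{\mathbf X}$. It is *interior* if, in addition, all its values lie in $\operatorname{int}\mathbf X$. The same terms apply to dual arcs, with $I$ and $\mathbf Y$. Fenchel's inequality gives
$$H(x,y)\le K(y,w)-\langle x,w\rangle\tag{1}$$
and, for arcs on $[s,t]$,
$$J(x)+I(y)\ge\langle x(t),y(t)\rangle-\langle x(s),y(s)\rangle.\tag{2}$$

**Hypothesis 1.** *The sets $\mathbf X$ and $\mathbf Y$ have nonempty interior, $g$ is lsc, and $g-\langle y_0,\cdot\rangle$ is bounded below for some $y_0\in\operatorname{int}\mathbf Y$.*

**Hypothesis 2.** *For every $t<T$ there are an interior primal arc $\bar x$ and an interior dual arc $\bar y$ on $[0,t]$.*

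**Hypothesis 3.** *These arcs can be chosen so that $g-\langle\bar y(0),\cdot\rangle$ is bounded below and*
$$\liminf_{\theta\downarrow0}g\big((1-\theta)a+\theta\bar x(0)\big)\le g(a),\qquad\forall a\in\overline{\mathbf X}.$$

**Remark 2.1.** Given Hypothesis 2, Hypothesis 3 holds if $g$ is lsc and superlinear and its restriction to $\overline{\mathbf X}$ is finite and continuous. It also holds if $g\in\mathcal F(\mathbb R^n)$, $\bar x(0)\in\operatorname{dom}g$ and $\bar y(0)\in\operatorname{dom}g^*$, so endpoint constraints are allowed.

**Lemma 2.1.** *If $y\in\operatorname{int}\mathbf Y$, then $H(x,y)=\inf_w\{K(y,w)-\langle x,w\rangle\}$ for every $x$.*

*Proof.* Fenchel's inequality at finitely many points of $\mathbf Y$ surrounding $y$ gives $L(x,v)-\langle y,v\rangle\ge\varepsilon|v|-C(1+|x|)$. Hence $-H(\cdot,y)\in\mathcal F(\mathbb R^n)$. Its conjugate is $K(y,\cdot)$. ∎

### 2.1. Primal and dual problems

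**Problem 2.1.** *Given $t>0$ and $\xi\in\mathbb R^n$, minimize $g(x(0))+J(x)$ over all arcs on $[0,t]$ with $x(t)=\xi$.*

Its value is $V(t,\xi)$. The infimum of $J$ over arcs on $[0,t]$ from $a$ to $b$ is denoted by $E_t(a,b)$.

**Problem 2.2.** *Given $t>0$ and $a,b\in\mathbb R^n$, maximize $\langle b,y(t)\rangle-\langle a,y(0)\rangle-I(y)$ over all arcs on $[0,t]$.*

Its value $D_t(a,b)$ is convex and lsc in $(a,b)$, and $D_t\le E_t$ by (2). Since feasible dual arcs start in $\overline{\mathbf Y}$, we have, whenever such arcs exist,
$$D_t(a',b)\le\sigma_{\mathbf Y}(a-a')+D_t(a,b).\tag{3}$$

### 2.2. Extended value functions

We define
$$V^-(t,\xi)=\inf_{a\in\mathbb R^n}\{g(a)+D_t(a,\xi)\},\qquad V^+(t,\xi)=\delta_{\overline{\mathbf X}}(\xi)+\inf_{a\in\overline{\mathbf X}}\{g(a)+D_t(a,\xi)\}.$$
In the theory of Rockafellar (1976), $D_t$ is the least cost over trajectories of bounded variation, where a jump $d$ costs $\sigma_{\mathbf Y}(d)$. Thus $V^-$ allows the initial and final jumps to leave the constraint set, while $V^+$ does not. The proofs of our theorems use only the formulas above.

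### 2.3. Solutions

Let $u:(0,T)\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lsc. Its *trace* is $u_0(x)=\liminf_{s\downarrow0,\,z\to x}u(s,z)$.

**Definition 2.1.** The function $u$ is a *subsolution* if
$$q+H(x,p)\le0\quad\text{whenever }(q,p)\in\partial u(t,x)\text{ and }x\in\operatorname{int}\mathbf X.\tag{4}$$
It is a *supersolution* if
$$q+H(x,p)\ge0\quad\text{whenever }(q,p)\in\partial u(t,x)\text{ and }p\in\operatorname{int}\mathbf Y,\tag{5}$$
and if, for each $t<T$ such that interior dual arcs on $[0,t]$ exist, one such arc $y$ and a constant $c$ satisfy
$$u(s,x)\ge\langle x,y(s)\rangle-c\quad\text{on }(0,t]\times\mathbb R^n.\tag{6}$$
It is a *solution with initial cost $g$* if it is both, and
$$u_0\ge g\,\square\,\sigma_{\mathbf Y}\ \text{ on }\mathbb R^n,\qquad u_0\le g\ \text{ on }\operatorname{int}\mathbf X.\tag{7}$$

We call $g$ *compatible* if $(g+\delta_{\overline{\mathbf X}})\,\square\,\sigma_{\mathbf Y}=g\,\square\,\sigma_{\mathbf Y}$ on $\overline{\mathbf X}$. This holds if $\operatorname{dom}g\subseteq\overline{\mathbf X}$, which can be arranged without changing Problem 2.1. It also holds if $g=g\,\square\,\sigma_{\mathbf Y}$.

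### 2.4. Main results

**Theorem 2.1.** *Assume Hypotheses 1–3.*

1. *The functions $V^-$ and $V^+$ are solutions with initial cost $g$, and $V^+(t,\cdot)=\operatorname{cl}V(t,\cdot)$ for $0<t<T$.*
2. *Every solution $u$ with initial cost $g$ satisfies $V^-\le u\le V^+$.*
3. *If $g$ is compatible, all these solutions coincide on $(0,T)\times\overline{\mathbf X}$.*
4. *If $u$ is a subsolution with $u_0\le g$ on $\operatorname{int}\mathbf X$, and $u'$ is a supersolution with $u'_0\ge g$ on $\overline{\mathbf X}$, then $u\le u'$ on $(0,T)\times\overline{\mathbf X}$.*

Given $L_k\to L$ in $\mathcal F(\mathbb R^{2n})$, let $V_k$ be the value function of Problem 2.1 for $L_k$ and $g$. Define the *lower limit*
$$\underline V(t,\xi)=\liminf_{k\to\infty,\ (s,z)\to(t,\xi)}V_k(s,z).$$

**Theorem 2.2.** *Under Hypotheses 1–3, $\underline V$ is a solution with initial cost $g$. If $g$ is compatible, then for $0<t<T$ the functions $V_k(t,\cdot)$ epi-converge to $V^+(t,\cdot)$ at every point of $\overline{\mathbf X}$.*

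This covers penalization of the constraints, vanishing control costs and the self-dual smoothing of Goebel (2008). The next result shows that Hypothesis 2 is the exact condition for uniqueness.

**Theorem 2.3.** *Assume Hypothesis 1, and that feasible primal and dual arcs exist on $[0,t]$ for every $t<T$. Let $g$ be superlinear, with domain $\overline{\mathbf X}$, and continuous on its domain. Then solutions with initial cost $g$ exist. They all coincide on $(0,T)\times\overline{\mathbf X}$ if and only if Hypothesis 2 holds.*

When the hypotheses fail, the equation has to be posed in fewer variables.

**Theorem 2.4.** *Let $L\in\mathcal F(\mathbb R^{2n})$ be arbitrary, and let $g$ be finite, continuous and superlinear. Finitely many points divide $(0,+\infty)$ into open intervals $(T_0,T)$ with the following property. Suppose $V(t,\cdot)$ is proper for some $t\in(T_0,T)$. Then there are data $\tilde L,\tilde g$ in a dimension $d\le n$, satisfying Hypotheses 1–3 with horizon $T$ and with $\tilde g$ compatible, such that*
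$$\operatorname{cl}V(t,\cdot)=\delta_{\mathbf C}+\lambda+\tilde V^+(t,\pi(\cdot)),\qquad T_0<t<T.$$
*Here $\mathbf C$ is closed and convex, $\lambda$ is an affine function, and $\pi:\mathbb R^n\to\mathbb R^d$ is an affine map sending $\mathbf C$ into the closure of $\tilde{\mathbf X}$.*

Consider now the LQ problem of Hermosilla and Wolenski (2017), with dynamics $\dot x=Ax+Bu$, constraints $x\in\mathbf X$ and $u\in\mathbf U$, and cost matrices $P,R,Q$. Write $f_M(z)=\frac12\langle Mz,z\rangle$. After reversing time,
$$L(x,v)=f_P(x)+\delta_{\mathbf X}(x)+\inf\{f_R(u)\mid u\in\mathbf U,\ v=-Ax-Bu\}.$$

**Corollary 2.1.** *Assume the two hypotheses of that paper, and that this $L$ is lsc. As functions of $t=T-\tau\in(0,T)$, its value functions $\vartheta^{\rm ext}_\tau$ and $\mathbf v^{\rm ext}_\tau$ are the greatest and the least solutions with initial cost $f_Q$. On $\mathbf X$, they are the unique solutions with initial costs $f_Q+\delta_{\mathbf X}$ and $f_Q\,\square\,\sigma_{\mathbf Y}$, respectively.*

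**Remark 2.2.** Scalar examples explain the restrictions in Definition 2.1 and Theorem 2.1.

- *Inequality (5) can fail on the boundary of $\mathbf Y$.* For $L=x^2/2+\delta_{[0,\infty)}(v)$ and $g=x^2/2$ we have $V^+=(1+t)\min\{x,0\}^2/2$. For $x>0$ this function is smooth, yet $\partial_tV^++H(x,\nabla V^+)=-x^2/2$.
- *Compatibility is needed.* For $L=|v|+\delta_{[1,\infty)}(x)$ and $g=x^2$ we have $V^+(t,1)=1$ and $V^-(t,1)=3/4$.
- *The bound (6) is needed.* For $L=|v|$ and $g=x^2$, let $h=g\,\square\,|\cdot|$. Both $h(x)$ and $\min\{h(x),x+1/t\}$ satisfy (4), (5) and (7).
- *Hypothesis 3 cannot be omitted.* For $L=v^2/2+\delta_{[0,\infty)}(x)$ and $g=\delta_{\{0\}}$, both $x^2/(2t)+\delta_{[0,\infty)}(x)$ and the constant $+\infty$ are solutions.

## 3. INTERIOR ARCS

In the first two lemmas $L_k\to L$, and we drop the index on $f_k$ and $F_k$ when $L_k=L$. By Lemma 1.1, both lemmas also apply to the dual Lagrangians.

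**Lemma 3.1.** *Let $\mathbf Z\subset\operatorname{int}\mathbf X$ be compact. There are $r,C>0$ with $\mathbf Z_{2r}\subset\operatorname{int}\mathbf X$ such that the following hold for large $k$.*

1. *There is a continuous map $f_k$ on $\mathbf Z_{2r}$ with $|f_k(z)|\le C$ and $L_k(z,f_k(z))\le C$.*
2. *There is a continuous map $F_k(x,v,z)$, defined for $x\in\mathbf Z_r$, $v\in\mathbb R^n$ and $|z-x|\le r$, with*
$$|F_k-v|\le C(1+|v|)|z-x|,\qquad L_k(z,F_k)\le L_k(x,v)+C(1+|v|)|z-x|.$$

*Proof.* For small $r$, choose finitely many $(x^i,v^i)\in\operatorname{dom}L$ such that $\mathbf Z_{2r}$ lies in the interior of the convex hull of the $x^i$. These pairs are limits of pairs $(x_k^i,v_k^i)$ at which $L_k$ is bounded above. Triangulate the convex hull of the $x^i_k$ and interpolate the $v^i_k$ affinely. This defines $f_k$.

For $z\ne x$ put $\theta=|z-x|/r$ and
$$F_k=(1-\theta)v+\theta f_k\big(x+(z-x)/\theta\big),$$
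and put $F_k=v$ for $z=x$. By convexity $L_k(z,F_k)\le(1-\theta)L_k(x,v)+\theta C$. The lower bound in Lemma 1.1 gives the second estimate, after enlarging $C$. ∎

Solving $\dot z=f(z)$ shows that an interior arc passes through every point of $\operatorname{int}\mathbf X$, and that interior arcs can be prolonged slightly at both ends.

**Lemma 3.2.** *Let $x$ be an interior arc, $s_0$ a point of its interval, and $a_k\to x(s_0)$. For large $k$ there are $C^1$ arcs $x_k$ with $x_k(s_0)=a_k$, and continuous functions $\ell_k\ge L_k(x_k,\dot x_k)$, such that $x_k\to x$ uniformly and $(\dot x_k,\ell_k)\to(\dot x,L(x,\dot x))$ in $L^1$.*

*Proof.* Extend the curve $(x,\dot x,L(x,\dot x))$ by even reflection and mollify it. The resulting continuous curves lie in the closed convex set $\operatorname{epi}L$. For each of them, its projections on $\operatorname{epi}L_k$ are continuous and converge to it uniformly. A diagonal choice gives continuous curves $(z_k,v_k,m_k)$ in $\operatorname{epi}L_k$ with $z_k\to x$ uniformly and $(v_k,m_k)\to(\dot x,L(x,\dot x))$ in $L^1$.

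Solve $\dot x_k=F_k(z_k,v_k,x_k)$ with $x_k(s_0)=a_k$. Then
$$|\dot x_k-\dot x|\le|v_k-\dot x|+C(1+|v_k|)\big(|x_k-x|+|x-z_k|\big).$$
By Gronwall's lemma, $x_k$ exists on the whole interval for large $k$ and converges to $x$ in $W^{1,1}$. Take $\ell_k=m_k+C(1+|v_k|)|x_k-z_k|$. ∎

The first part of the next lemma goes back to Rockafellar (1976). We give a short proof for autonomous data, which will be reused for Theorem 2.4.

**Lemma 3.3.** *Assume Hypothesis 2, and let $0<t<T$ and $a,b\in\overline{\mathbf X}$.*

1. *We have $\operatorname{cl}E_t(a,b)=D_t(a,b)$.*
2. *If Hypothesis 3 holds and $g(a)+D_t(a,b)<+\infty$, there are interior arcs $x_j$ on $[0,t]$ with $x_j(t)\to b$ and $\limsup_j\{g(x_j(0))+J(x_j)\}\le g(a)+D_t(a,b)$.*

*Proof.* (1) The function $E_t$ is proper and convex. It suffices to show that each of its affine minorants, written $\langle b,\beta\rangle-\langle a,\alpha\rangle-c$, lies below $D_t$ on $\overline{\mathbf X}\times\overline{\mathbf X}$. Since $D_t$ is convex and finite at $(\bar x(0),\bar x(t))$, we may suppose that $a,b\in\mathbf X$.

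For $\phi\in C([0,t];\mathbb R^n)$ let
$$\Psi(\phi)=\inf_x\Big\{\int_0^tL(x+\phi,\dot x)\,ds-\langle x(t),\beta\rangle+\langle x(0),\alpha\rangle\Big\}.$$
This function is convex and $\Psi(0)\ge-c$. It is bounded above near $0$, as one sees by solving $\dot x=F(\bar x,\dot{\bar x},x+\phi)$ from $\bar x(0)$ and using Gronwall's lemma. So $\Psi$ has a subgradient at $0$, which is a vector measure $m$.

In the subgradient inequality, fix $z=x+\phi$ and add constants to $x$. This shows that $m([0,t])=\beta-\alpha$. Put $y(s)=\alpha+m([0,t]\cap(-\infty,s])$. Integration by parts gives
$$\int\langle z,dm\rangle+\int_0^t\big[\langle v,y\rangle-L(z,v)\big]ds\le c\tag{8}$$
for all continuous $z$ and integrable $v$.

Let $\rho$ be an even mollifier supported in $[-\varepsilon,\varepsilon]$, and let $y_\varepsilon=\rho*y$. Fix $(a,v_a)$ and $(b,v_b)$ in $\operatorname{dom}L$. Let $(z_0,v_0)$ be a simple function with values in $\operatorname{dom}L$, equal to $(a,v_a)$ before $\varepsilon$ and to $(b,v_b)$ after $t-\varepsilon$. Apply (8) to $\rho*(z_0,v_0)$ and use Jensen's inequality:
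$$\int_\varepsilon^{t-\varepsilon}\big[\langle z_0,\dot y_\varepsilon\rangle+\langle v_0,y_\varepsilon\rangle-L(z_0,v_0)\big]ds+\langle a,y_\varepsilon(\varepsilon)-\alpha\rangle+\langle b,\beta-y_\varepsilon(t-\varepsilon)\rangle\le c+O(\varepsilon).$$
The error term does not depend on $(z_0,v_0)$. Taking the supremum over these functions, we obtain
$$\langle b,y_\varepsilon(t-\varepsilon)\rangle-\langle a,y_\varepsilon(\varepsilon)\rangle-\int_\varepsilon^{t-\varepsilon}K(y_\varepsilon,\dot y_\varepsilon)\,ds\ge\langle b,\beta\rangle-\langle a,\alpha\rangle-c-O(\varepsilon).\tag{9}$$

For $\theta\in(0,1)$, the arc $(1-\theta)y_\varepsilon(\cdot+\varepsilon)+\theta\bar y$ on $[0,t-2\varepsilon]$ stays in a compact subset of $\operatorname{int}\mathbf Y$ independent of $\varepsilon$. By Lemma 3.1 it can be prolonged to $[0,t]$ with a loss $O(\varepsilon)$ in the objective of Problem 2.2. Letting $\varepsilon\to0$ and then $\theta\to0$ proves (1).

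(2) By (1), there are arcs $z_j$ whose endpoints tend to $(a,b)$ and whose costs tend to $D_t(a,b)$. Fix $\theta\in(0,1)$. Lemma 3.2 gives interior arcs $\bar x_j\to\bar x$, with convergent costs, that start at
$$\bar x(0)+\tfrac{1-\theta}{\theta}\big(a-z_j(0)\big).$$
The arcs $(1-\theta)z_j+\theta\bar x_j$ are interior and start exactly at $(1-\theta)a+\theta\bar x(0)$. Their costs are at most $(1-\theta)D_t(a,b)+\theta J(\bar x)+o(1)$. Hypothesis 3 and a diagonal choice with $\theta\to0$ finish the proof. ∎

The last two lemmas use translations in time. They are needed only for Theorems 2.3 and 2.4.

**Lemma 3.4.** *If some feasible arc on $[0,t]$ ends in $\operatorname{int}\mathbf X$, then there is an interior arc on $[0,t]$.*

*Proof.* Suppose the feasible arc $x$ is interior on $[s_0,t]$, with $0<s_0<t$, and put $h=(t-s_0)/2$. The arc $(1-\theta)x(s)+\theta x(s+h)$ is feasible on $[0,t-h]$ and interior for $s\ge s_0-h$. For small $\theta$, Lemma 3.2 applied to $x$ on $[t-h,t]$ continues it as an interior arc up to time $t$. The final interval on which the arc is interior has grown by a factor $3/2$, or has reached $0$. Repeat finitely many times. ∎

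For $\tau\ge0$, let $\mathbf S(\tau)$ be the affine hull of the values of all feasible arcs of duration greater than $\tau$.

**Lemma 3.5.** *Let $L\in\mathcal F(\mathbb R^{2n})$ be arbitrary and suppose $\mathbf S=\mathbf S(\tau)\neq\emptyset$. The restriction of $L$ to $\mathbf S\times(\mathbf S-\mathbf S)$, regarded as a Lagrangian on $\mathbf S$, has an interior arc of duration greater than $\tau$.*

*Proof.* For $\alpha,\beta>0$ with $\alpha+\beta>\tau$, let $\mathbf C(\alpha,\beta)$ be the convex set of values $x(0)$ of feasible arcs on $[-\alpha,\beta]$. It decreases in both arguments. Choose $(\alpha_1,\beta_1)$ for which its dimension is maximal, and call its affine hull $\mathbf A$. Then $\operatorname{aff}\mathbf C(\alpha,\beta)=\mathbf A$ on the open set of admissible pairs with $\alpha<\alpha_1$ and $\beta<\beta_1$.

Fix a pair in this open set. Let $\mathbf A(s)$ be the affine hull of the values at time $s$ of feasible arcs on $[-\alpha,\beta]$. Then $\mathbf A(h)=\mathbf A$ for small $|h|$. Choose a feasible $\hat x$ with $\hat x(0)\in\operatorname{ri}\mathbf C(\alpha,\beta)$.

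Let $x$ be feasible and let $h>0$ be small. For small $\theta>0$, the arc $(1-\theta)\hat x(s)+\theta x(s+h)$ on $[-\alpha,0]$ ends in $\mathbf C(\alpha,\beta)$, so it has a feasible continuation up to time $\beta$. Hence $\mathbf A(s+h)\subseteq\mathbf A(s)$ for $s\le0$, and therefore $\mathbf A\subseteq\mathbf A(s)$ for $s\le0$. The same inclusion holds for $s\ge0$ by symmetry.

By maximality, and by continuity at the two ends, $\mathbf A(s)=\mathbf A$ for all $s$. As $\alpha+\beta$ may be arbitrarily close to $\tau$, we get $\mathbf A=\mathbf S$. Thus, for each $s$, some feasible arc lies in the interior of the restricted constraint set at all times near $s$. Cover $[-\alpha,\beta]$ by finitely many such neighborhoods and average the corresponding arcs. ∎

## 4. PROOF OF MAIN RESULTS

We begin with three intermediate results. The first bounds subsolutions from above.

**Proposition 4.1.** *If $u$ is a subsolution and $x$ is an interior arc on $[0,t]$, with $t<T$, then $u(t,x(t))\le u_0(x(0))+J(x)$.*

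*Proof.* Let $0<s'<s<t$. Suppose first that $x$ is a $C^1$ interior arc on $[s',t]$, with a continuous majorant $\ell\ge L(x,\dot x)$. We claim that
$$u(t,x(t))\le u(s,x(s))+\int_s^t\ell.\tag{10}$$
If not, (10) also fails with $\ell+\eta$ in place of $\ell$, for some $\eta>0$.

Take $r,C$ from Lemma 3.1 and put $M=C(1+\max|\dot x|)$. On the set $s'<\tau\le t$, $|z-x(\tau)|\le r$, minimize
$$u(\tau,z)+ke^{-2M\tau}|z-x(\tau)|^2-\int_s^\tau(\ell+\eta)+\frac{\varepsilon}{\tau-s'}.$$
Fix $\varepsilon>0$ small. By lower semicontinuity, for large $k$ every value at $\tau=t$ exceeds the value at $(s,x(s))$. So a minimizer $(\tau,z)$ has $\tau<t$. Moreover, $d=|z-x(\tau)|$ tends to $0$ as $k\to\infty$.

With $k'=ke^{-2M\tau}$, we obtain $(q,p)\in\partial u(\tau,z)$ such that
$$p=-2k'(z-x(\tau)),\qquad q\ge2Mk'd^2-\langle p,\dot x(\tau)\rangle+\ell(\tau)+\eta.$$
The velocity $v=F(x(\tau),\dot x(\tau),z)$ satisfies $|v-\dot x(\tau)|\le Md$ and $L(z,v)\le\ell(\tau)+Md$. Then (4) gives
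$$0\ge q+\langle p,v\rangle-L(z,v)\ge\eta-Md,$$
which is false for large $k$. This proves (10).

By prolongation, Lemma 3.2 and lower semicontinuity, (10) holds for every interior arc on $[s,t]$, with $\ell=L(x,\dot x)$. Finally, let $x$ be as in the statement. Choose $(s_k,a_k)\to(0,x(0))$ with $u(s_k,a_k)\to u_0(x(0))$. Apply (10) on $[s_k,s_k+t]$ to the translates of the arcs of Lemma 3.2 that start at $a_k$, and let $k\to\infty$. ∎

The next result is the main step. It bounds an arbitrary supersolution from below using only dual arcs.

**Proposition 4.2.** *Assume Hypothesis 2. If $u$ is a supersolution and $u(t,\xi)<+\infty$, there is $a\in\overline{\mathbf X}$ such that*
$$u(t,\xi)\ge u_0(a)+D_t(a,\xi).$$

*Proof.* A $C^1$ function $\varphi$ on $[0,t']\times\mathbb R^n$, for some $t'\in(t,T)$, will be called a *barrier* if everywhere
$$\nabla\varphi\in\operatorname{int}\mathbf Y,\qquad\partial_s\varphi+H(x,\nabla\varphi)\le0.$$

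*Step 1: affine barriers.* Let $y$ be a $C^1$ interior dual arc on $[0,t']$ with a continuous majorant $\kappa\ge K(y,\dot y)$. By (1), $\langle x,y(s)\rangle-\int_0^s\kappa$ is a barrier. Any feasible dual arc on $[0,t]$ can be mixed with $\bar y$, prolonged, and then approximated by Lemma 3.2. Consequently
$$D_t(a,\xi)\le\sup_{\varphi\text{ barrier}}\{\varphi(t,\xi)-\varphi(0,a)\},\qquad\forall a\in\mathbb R^n.\tag{11}$$

*Step 2: a coercive barrier.* Let $y$ satisfy (6) on some $[0,t']$. Let $y_k,\kappa_k$ be its approximations from Lemma 3.2, and let $r,C$ be given by Lemma 3.1 for $K$ and the range of $y$. Fix $\varepsilon>0$ so small that, for all large $k$,
$$\omega(s):=\varepsilon\exp\Big(2C\int_0^s(1+|\dot y_k|)\Big)\le r\quad\text{on }[0,t'].$$
Fix such a $k$ with $|y_k-y|\le\varepsilon/2$, and put
$$\psi(s,x)=\langle x,y_k(s)\rangle-\int_0^s\kappa_k-\omega(s)\sqrt{1+|x|^2}.$$
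We have $|\nabla\psi-y_k|\le\omega$. So (1) and Lemma 3.1 give
$$H(x,\nabla\psi)\le\kappa_k-\langle x,\dot y_k\rangle+C(1+|\dot y_k|)\,\omega\,(1+|x|)\le-\partial_s\psi.$$
Thus $\psi$ is a barrier, and by (6)
$$u(s,x)-\psi(s,x)\ge\tfrac\varepsilon2|x|-c'.\tag{12}$$

*Step 3: finitely many barriers.* Let $\varphi_1=\psi,\varphi_2,\dots,\varphi_N$ be barriers on a common interval $[0,t']$. Subtract constants so that they all vanish at $(t,\xi)$. For $\gamma>0$ let
$$\varphi=-\gamma\log\sum_ie^{-\varphi_i/\gamma},\qquad\text{so that}\quad\min_i\varphi_i-\gamma\log N\le\varphi\le\min_i\varphi_i.$$
At each point, $(\partial_s\varphi,\nabla\varphi)$ is a convex combination of the pairs $(\partial_s\varphi_i,\nabla\varphi_i)$. Since $\operatorname{int}\mathbf Y$ and $H(x,\cdot)$ are convex, $\varphi$ is a barrier.

For $\eta>0$ let $\chi(s)=\eta/(t'-s)+\eta^2/s$. By (12), the function $u-\varphi+\chi$ attains its minimum over $(0,t')\times\mathbb R^n$ at some point $(s_\eta,x_\eta)$. At this point (5) yields
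$$\chi'(s_\eta)\le\partial_s\varphi+H(x_\eta,\nabla\varphi)\le0.$$
The first inequality forces $H(x_\eta,\nabla\varphi)>-\infty$, so $x_\eta\in\mathbf X$. Also, $\chi'(s_\eta)\le0$ gives $s_\eta\le t'\sqrt\eta$. Comparison with the point $(t,\xi)$ gives
$$(u-\varphi)(s_\eta,x_\eta)\le u(t,\xi)+\gamma\log N+\chi(t).$$
By (12), the points $x_\eta$ remain bounded for small $\eta$ and $\gamma$. Letting $\eta\to0$ and then $\gamma\to0$, we find $a\in\overline{\mathbf X}$ with $u_0(a)-\varphi_i(0,a)\le u(t,\xi)$ for every $i$.

*Step 4: conclusion.* As $\varphi$ ranges over all barriers, the closed sets
$$\{a\in\overline{\mathbf X}\mid u_0(a)+\varphi(t,\xi)-\varphi(0,a)\le u(t,\xi)\}$$
have the finite intersection property by Step 3. The set corresponding to $\psi$ is compact by (12). Hence they have a common point, and (11) completes the proof. ∎

The third result produces solutions.

**Proposition 4.3.** *Assume Hypothesis 1 and let $L_k\to L$. The lower limit $u=\underline V$ satisfies (6) for every interior dual arc $y$ such that $g-\langle y(0),\cdot\rangle$ is bounded below. If $u>-\infty$ on $(0,T)\times\mathbb R^n$, then $u$ satisfies (4), (5) and (7).*

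*Proof.* The function $u$ is lsc by construction. For the first assertion, prolong $y$, approximate it by Lemma 3.2 with the same initial point, and apply (2) to $L_k$.

*Inequality (4).* Let $z$ be an interior arc on $[s,t]$. Append the arcs of Lemma 3.2 to nearly optimal arcs for $V_k$. This gives
$$u(t,z(t))\le u(s,z(s))+J(z)\ \text{ if }s>0,\qquad u(t,z(t))\le g(z(0))+J(z)\ \text{ if }s=0.$$
The second inequality implies $u_0\le g$ on $\operatorname{int}\mathbf X$.

Let $(q,p)\in\partial u(t,x)$ with $x\in\operatorname{int}\mathbf X$, and let $L(x,v)<+\infty$. Apply the first inequality on $[t,t+h]$ to a solution of $\dot z=F(x,v,z)$, $z(t)=x$. Dividing by $h$ and letting $h\to0$ gives $q+\langle p,v\rangle\le L(x,v)$. This proves (4).

*Inequality (5).* Let $(q,p)\in\partial u(t,x)$ with $p\in\operatorname{int}\mathbf Y$, and let $K(p,w)<+\infty$. By Lemma 2.1, it suffices to show that
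$$\Delta:=q+K(p,w)-\langle x,w\rangle\ge0.$$
Along a subsequence, choose arcs $x_k$ on $[0,t_k]$ with $(t_k,x_k(t_k))\to(t,x)$ whose total costs for $g$ and $L_k$ tend to $u(t,x)$. For small $h>0$, let $s_k$ be the last time at which $\max\{t-s_k,|x_k(s_k)-x|\}=h$. We may assume that $(s_k,x_k(s_k))\to(s,z)$. Then $s\le t$ and $\max\{t-s,|x-z|\}=h$.

Choose a unit vector $e$ with $\langle e,x-z\rangle=|x-z|$. Let $F$ now be the map of Lemma 3.1 for $K$. For small $\varepsilon>0$, solve
$$\dot y=F(p,w,y),\qquad y(t)=p+\varepsilon e,$$
on $[t-2h,t+2h]$. Both $|\dot y-w|$ and $K(y,\dot y)-K(p,w)$ are at most a constant times $\varepsilon+h$. Approximate $y$ by Lemma 3.2 and use (2) on $[s_k,t_k]$. In the limit,
$$\begin{aligned}u(t,x)-u(s,z)&\ge\langle x,y(t)\rangle-\langle z,y(s)\rangle-\int_s^tK(y,\dot y)\\&\ge\langle p,x-z\rangle+\varepsilon|x-z|+(t-s)\big(\langle x,w\rangle-K(p,w)-C'(\varepsilon+h)\big),\end{aligned}$$
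with $C'$ independent of $\varepsilon$ and $h$. The left side is at most $q(t-s)+\langle p,x-z\rangle+o(h)$. Hence
$$\varepsilon|x-z|-(t-s)(\Delta+C'\varepsilon)\le o(h).$$
If $\Delta<0$, fix $\varepsilon$ with $\Delta+C'\varepsilon<0$. The left side is then at least a fixed positive multiple of $h$, a contradiction.

*The first inequality in (7).* Suppose $u_0(x)<+\infty$. Choose $k_j\to\infty$, $s_j\to0$ and arcs on $[0,s_j]$ whose final points tend to $x$ and whose total costs for $g$ and $L_{k_j}$ tend to $u_0(x)$. Let $a_j$ be their initial points.

For $p\in\operatorname{int}\mathbf Y$, Lemma 3.1(1) gives dual arcs starting at $p$ whose speeds and running costs are bounded above uniformly in $j$. By (2),
$$\limsup_j\{g(a_j)+\langle x-a_j,p\rangle\}\le u_0(x).$$
Taking finitely many $p$ surrounding $y_0$ shows that $(a_j)$ is bounded. At a cluster point $a$, the supremum over $p$ gives $g(a)+\sigma_{\mathbf Y}(x-a)\le u_0(x)$. ∎

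We shall use two particular sequences. The first is $L_k=L$. Its lower limit $u^1$ is the lsc envelope of $V$ in both variables.

The second has dual Lagrangians $K_k=K+\delta_{\{|(y,w)|\le k\}}$, and we call its lower limit $u^2$. For large $k$ these $L_k$ are finite and Lipschitz, and they increase to $L$. The integral functional of $L_k$ is therefore continuous on $L^1\times L^1$. The annihilator of $\{(x,\dot x)\mid x(0)=x(t)=0\}$ consists of the pairs $(\dot y,y)$ with $y$ Lipschitz. Fenchel's duality theorem thus gives
$$V_k(t,\xi)=\inf_a\Big\{g(a)+\sup_y\Big[\langle\xi,y(t)\rangle-\langle a,y(0)\rangle-\int_0^tK_k(y,\dot y)\,ds\Big]\Big\}\tag{13}$$
whenever $K_k$ has a feasible arc on $[0,t]$. This is the case for large $k$ if $K$ has a feasible arc of duration greater than $t$, because a mollification of that arc is feasible and $C^1$.

### 4.1. Proof of Theorem 2.1

Let $u$ be a subsolution with $u_0\le g$ on $\operatorname{int}\mathbf X$. Proposition 4.1, Lemma 3.3(2) and lower semicontinuity give $u\le V^+$. Together with Proposition 4.2 applied to $u'$, this proves part 4.

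If $u$ is a solution, then Proposition 4.2 and (7) give
$$u(t,\xi)\ge\inf_{a\in\overline{\mathbf X}}\{(g\,\square\,\sigma_{\mathbf Y})(a)+D_t(a,\xi)\}.$$
By (3), the right side is at least $V^-(t,\xi)$. This proves part 2. If $g$ is compatible, we may replace it here by $g+\delta_{\overline{\mathbf X}}$. Then (3) gives $u\ge V^+$ on $\overline{\mathbf X}$, which proves part 3.

By Proposition 4.3 and Hypothesis 3, every lower limit is a solution. The function $u^1$ equals $+\infty$ outside $\overline{\mathbf X}$, and neither $u^1$ nor $V^+$ changes when $g$ is replaced by the compatible cost $g+\delta_{\overline{\mathbf X}}$. So part 3 gives $u^1=V^+$. Lemma 3.3(2) shows that
$$u^1(t,\cdot)\le\operatorname{cl}V(t,\cdot)\le V^+(t,\cdot),$$
so these three functions agree. Finally, (13) gives $u^2\le V^-$, and equality follows from part 2. This proves part 1. ∎

### 4.2. Proof of Theorem 2.2

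We have just seen that $\underline V$ is a solution. If $g$ is compatible, then $\underline V=V^+$ on $\overline{\mathbf X}$, which is the lower estimate in the definition of epi-convergence.

For the upper estimate, approximate the interior arcs of Lemma 3.3(2) by Lemma 3.2, keeping their initial points. A diagonal choice gives $\xi_k\to\xi$ with $\limsup_kV_k(t,\xi_k)\le V^+(t,\xi)$. ∎

### 4.3. Proof of Theorem 2.3

Mollification gives feasible $C^1$ dual arcs of every duration less than $T$. Since $g$ is superlinear, (2) shows that $u^1$ and $u^2$ never equal $-\infty$. By Proposition 4.3, both are solutions. At each time, both are finite at the endpoint of any feasible primal arc, hence somewhere in $\overline{\mathbf X}$.

If Hypothesis 2 holds, uniqueness follows from Remark 2.1 and Theorem 2.1. Suppose it fails on $[0,t_1]$, with $t_1<T$. Choose $t_2\in(t_1,T)$ and put $\zeta(t)=\max\{t-t_2,0\}^2$.

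Assume first that there is no interior primal arc on $[0,t_1]$. By Lemma 3.4, $u^1=+\infty$ on $(t_1,T)\times\operatorname{int}\mathbf X$. So (4) imposes no condition for $t>t_1$, and $u^1+\zeta$ is another solution.

Assume now that there is no interior dual arc on $[0,t_1]$. Let $\Gamma$ be the closure of the convex set of final points of feasible dual arcs of duration $t_1$. By Lemma 3.4 applied to $K$, the set $\Gamma$ does not meet $\operatorname{int}\mathbf Y$. It also contains the final points of all longer feasible dual arcs. Hence (13) implies
$$u^2(t,x')\le u^2(t,x)+\sigma_\Gamma(x'-x),\qquad t>t_1.$$
Thus $p\in\Gamma$ whenever $(q,p)\in\partial u^2(t,x)$ and $t>t_1$. So (5) imposes no condition for $t>t_1$, and $u^2-\zeta$ is another solution.

In both cases the two solutions differ at points of $(t_2,T)\times\overline{\mathbf X}$. ∎

### 4.4. Proof of Theorem 2.4

The affine sets $\mathbf S(\tau)$ decrease with $\tau$, so they take finitely many values. For each nonempty value $\mathbf S$, identify $\mathbf S$ with a Euclidean space and restrict $L$ as in Lemma 3.5. The dual of this restriction has its own decreasing family of affine sets, again with finitely many values. Divide $(0,+\infty)$ at all the times where one of these families changes.

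Let $(T_0,T)$ be one of the resulting intervals, and suppose $V(t,\cdot)$ is proper at some point of it. Restriction to the corresponding $\mathbf S$ does not change $V$ on this interval. By Lemma 3.5, we may therefore assume that $L$ has interior primal arcs of every duration less than $T$.

Let $\mathbf S'$ be the dual affine set for this interval. At the time $t$ above, $E_t$ is proper and so has an affine minorant. The derivation of (9) from such a minorant used only an interior primal arc. It follows that $\mathbf S'\ne\emptyset$.

Choose $y_1\in\mathbf S'$, and replace $L$ by $L-\langle y_1,v\rangle$ and $g$ by $g-\langle y_1,\cdot\rangle$. This changes $V$ by a linear function of $\xi$ and turns $\mathbf S'$ into a linear subspace. Let $\pi$ be the orthogonal projection onto it. Let $\tilde L$ be the Lagrangian on $\mathbf S'$ whose dual is the restriction of $K$ to $\mathbf S'\times\mathbf S'$, and put
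$$\tilde g(\tilde a)=\inf\{g(a)\mid a\in\overline{\mathbf X},\ \pi a=\tilde a\}.$$

We have $\tilde L(\pi x,\pi v)\le L(x,v)$, so $\pi$ maps interior primal arcs to interior primal arcs. Lemma 3.5 provides the interior dual arcs. The function $\tilde g$ is lsc and superlinear, its domain lies in the closure of $\tilde{\mathbf X}$, and its infimum is attained when finite. Moving a minimizer towards $\bar x(0)$ verifies Hypothesis 3. So the reduced data have all the required properties.

Let $t\in(T_0,T)$. All feasible dual arcs of duration greater than $T_0$ lie in $\mathbf S'$, and hence $D_t(a,b)=\tilde D_t(\pi a,\pi b)$. In particular, the arcs $y_\varepsilon$ in (9) lie in $\mathbf S'$. The last step in the proof of Lemma 3.3(1) can therefore be carried out inside $\mathbf S'$, and $\operatorname{cl}E_t=D_t$ on $\overline{\mathbf X}\times\overline{\mathbf X}$.

Now consider the function
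$$\xi\mapsto\delta_{\overline{\mathbf X}}(\xi)+\inf_{a\in\overline{\mathbf X}}\{g(a)+D_t(a,\xi)\}=\delta_{\overline{\mathbf X}}(\xi)+\tilde V^+(t,\pi\xi).$$
It is lsc by Theorem 2.1 and lies below $V(t,\cdot)$. It lies above $\operatorname{cl}V(t,\cdot)$ because $g$ is continuous. Undoing the normalizations gives the stated formula. ∎

### 4.5. Proof of Corollary 2.1

The constraint qualification of Hermosilla and Wolenski (2017) provides a trajectory in $\operatorname{int}\mathbf X$. Replacing its control by a fixed point of $\mathbf U$ where the control is large makes the cost finite and keeps the trajectory interior. Since $P$ is positive definite, every constant arc in $\operatorname{int}\mathbf Y$ is feasible. So Hypothesis 2 holds, and Remark 2.1 covers the three initial costs in the statement.

Let $\vartheta_\tau$ and $\omega_\tau$ be the primal and dual values over absolutely continuous arcs in that paper. Its Theorems 2.1 and 2.2 give $\vartheta^{\rm ext}_\tau=\operatorname{cl}\vartheta_\tau$ and $\mathbf v^{\rm ext}_\tau=\omega_\tau^*$. For $g=f_Q$, the first function is $V^+(T-\tau,\cdot)$ by our Theorem 2.1. The second is $V^-(T-\tau,\cdot)$, because $f_Q$ is convex and superlinear, so the minimax theorem allows us to interchange the infimum over $a$ and the supremum over $y$.

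Finally, $V^+$ is unchanged when $f_Q$ is replaced by $f_Q+\delta_{\mathbf X}$. By (3), $V^-$ is unchanged when $f_Q$ is replaced by $f_Q\,\square\,\sigma_{\mathbf Y}$. Both costs are compatible, so Theorem 2.1 applies. ∎

## 5. CONCLUSIONS AND FUTURE WORK

Under Hypotheses 1–3, inequalities (4) and (5) define a Hamilton–Jacobi problem with existence, comparison and stability for constrained and impulsive fully convex control problems. The two extended value functions of the duality theory are its extremal solutions. On the constraint set, they can differ only when the initial cost is incompatible. In the setting of Theorem 2.3, the Slater conditions of the duality theory are exactly what uniqueness requires.

Several questions remain. Our proofs use translations in time, so time-dependent Lagrangians are not covered. Initial costs that violate Hypothesis 3 require an additional condition on the boundary of $\mathbf X$, as Remark 2.2 shows. For incompatible costs, different approximations of $L$ can select different solutions, and we have not determined which one the self-dual smoothing selects.

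## REFERENCES

Barron, E.N. and Jensen, R. (1990). Semicontinuous viscosity solutions for Hamilton–Jacobi equations with convex Hamiltonians. *Comm. Partial Differential Equations*, 15, 1713–1742.

Borwein, J.M. and Wolkowicz, H. (1981). Regularizing the abstract convex program. *J. Math. Anal. Appl.*, 83, 495–530.

Dupuis, P. and Wang, H. (2007). Subsolutions of an Isaacs equation and efficient schemes for importance sampling. *Math. Oper. Res.*, 32, 723–757.

Frankowska, H. (1993). Lower semicontinuous solutions of Hamilton–Jacobi–Bellman equations. *SIAM J. Control Optim.*, 31, 257–272.

Galbraith, G.N. (2000). Extended Hamilton–Jacobi characterization of value functions in optimal control. *SIAM J. Control Optim.*, 39, 281–305.

Goebel, R. (2008). Self-dual smoothing of convex and saddle functions. *J. Convex Anal.*, 15, 179–190.

Hermosilla, C., Vinter, R., and Zidani, H. (2017). Hamilton–Jacobi–Bellman equations for optimal control processes with convex state constraints. *Systems Control Lett.*, 109, 30–36.

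Hermosilla, C. and Wolenski, P. (2017). Constrained and impulsive linear quadratic control problems. *IFAC-PapersOnLine*, 50(1).

Hermosilla, C. and Wolenski, P. (2019). A characteristic method for fully convex Bolza problems over arcs of bounded variation. *SIAM J. Control Optim.*, 57, 2873–2901.

Ishii, H. (1985). Hamilton–Jacobi equations with discontinuous Hamiltonians on arbitrary open sets. *Bull. Fac. Sci. Engrg. Chuo Univ.*, 28, 33–77.

Motta, M. and Rampazzo, F. (1999). State-constrained control problems with neither coercivity nor $L^1$ bounds on the controls. *Ann. Mat. Pura Appl.*, 177, 117–142.

Rockafellar, R.T. (1976). Dual problems of Lagrange for arcs of bounded variation. In D.L. Russell (ed.), *Calculus of Variations and Control Theory*, 155–192. Academic Press.

Rockafellar, R.T. and Wets, R.J.B. (2009). *Variational Analysis*. Springer.

Rockafellar, R.T. and Wolenski, P. (2000). Convexity in Hamilton–Jacobi theory I: Dynamics and duality. *SIAM J. Control Optim.*, 39, 1323–1350.

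Soner, H.M. (1986). Optimal control with state-space constraint I. *SIAM J. Control Optim.*, 24, 552–561.
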